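# When can the intercept of an explosive asymmetric power GARCH model be estimated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For explosive asymmetric power GARCH(1,1) models, the limit theory of hybrid quantile estimation covers every coefficient except the intercept, which is generally regarded as inestimable. This paper shows that the answer depends on the innovation density. We assume a known power, a volatility coefficient $\beta<1$, and a density that is positive and almost everywhere differentiable. The laws of the path under two intercepts are equivalent if the Hellinger modulus of the density satisfies a Dini condition, and singular otherwise. If the density of the log absolute innovation is not in $L\log L$, any root-$n$ consistent estimator of the other coefficients yields an explicit consistent estimator of the intercept. This estimator needs neither the density nor the initial volatility. For piecewise monotone densities, $L\log L$ is the exact threshold for consistent estimation. We also construct an analytic, nearly Gaussian density under which any two intercepts can be told apart, yet no consistent estimator exists.

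## 1. Introduction

The models of Engle (1982) and Bollerslev (1986) remain the standard description of changing volatility, and many of their extensions let gains and losses act differently. Several of these belong to the asymmetric power GARCH family of Pan et al. (2008):

$$
\epsilon_t=h_t^{1/\delta}\eta_t,\qquad h_{t+1}=\omega_0+\alpha_{0+}(\epsilon_t^+)^\delta+\alpha_{0-}(-\epsilon_t^-)^\delta+\beta_0h_t,\qquad t\ge1. \tag{1.1}
$$

Here $\delta>0$ is known, $h_1>0$ is a constant, the $\eta_t$ are i.i.d., $x^+=\max(x,0)$ and $x^-=\min(x,0)$. Put $\vartheta_0=(\alpha_{0+},\alpha_{0-},\beta_0)'$. The model is explosive when $\gamma_0>0$, where

$$
\gamma_0=E\log a_0(\eta_t),\qquad a_0(x)=\alpha_{0+}(x^+)^\delta+\alpha_{0-}(-x^-)^\delta+\beta_0 .
$$

Let $T(x)=|x|^\delta\operatorname{sgn}(x)$, $y_t=T(\epsilon_t)$ and $\zeta_t=T(\eta_t)$. Denote the density of $\zeta_t$ by $f$ and its $\tau$th quantile by $b_\tau$. The conditional $\tau$th quantile of $y_t$ is $b_\tau h_t$, with intercept $\omega_{\tau0}=b_\tau\omega_0$ and slopes $b_\tau\vartheta_0$. Building on Zheng et al. (2018), Wang et al. (2022) estimated these by a hybrid of quasi-likelihood and quantile regression. Their only smoothness condition is that $f$ be positive and almost everywhere differentiable. For $\gamma_0>0$, their Theorem 3.1(ii) gives root-$n$ normality of the slopes and leaves out the intercept.

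The omission follows a long line of work. Jensen and Rahbek (2004) held the intercept at an arbitrary value. Francq and Zakoïan (2012) showed that it cannot be consistently estimated in the explosive Gaussian GARCH(1,1) model. For model (1.1), Francq and Zakoïan (2013, Proposition 5.2) showed that it disappears from local limit experiments, assuming a three times differentiable density with growth conditions. Its inestimability is now usually taken for granted; see, e.g., Remark 2 of Tao et al. (2024). However, the known impossibility results concern densities with finite Fisher information, which the quantile theory does not require.

This paper asks whether the missing coordinate can be supplied. The answer involves two quantities:

$$
\mathcal L(f)=E\log^+\{|\zeta_t|f(\zeta_t)\},\qquad \mathcal D(f)=\int_0^1\frac{D(s)}{s}\,ds, \tag{1.2}
$$

where

$$
D(s)=\int\Big\{\sqrt{e^sf(e^sz)}-\sqrt{f(z)}\Big\}^2dz .
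$$

Under the smoothness condition above, with positive coefficients, $\beta_0<1$ and $0<\gamma_0<\infty$, we obtain three results.

First, the laws of the infinite path under two different intercepts are equivalent if $\mathcal D(f)<\infty$ and singular if $\mathcal D(f)=\infty$. In the former case, no estimator is consistent at two values of $\omega_0$, even when everything else is known. This gives the exact range of the two-point impossibility argument.

Second, we construct a consistent estimator of $\omega_0$ and $\omega_{\tau0}$ whenever $\mathcal L(f)=\infty$, given a root-$n$ consistent estimator of $\vartheta_0$. The condition holds for some infinitely differentiable densities with moments of all orders. For piecewise monotone densities it is also necessary.

Third, without a shape restriction, testing and estimation can separate. We give an explicit density with $\mathcal D(f)=\infty$ under which every estimator is inconsistent at almost every $\omega_0$.

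Several classical ideas enter the proofs. The first result descends from the work of Kakutani (1948) and Shepp (1965) on product measures; Lev et al. (2015) study related detection and recovery problems. The estimator uses smoothed scores in the manner of Stone (1975), together with a discrete analogue of de Bruijn's identity (Stam, 1959). That poles of a density can speed up estimation is well known (Ibragimov and Has'minskii, 1981). The third result adapts the analysis of Riesz products (Zygmund, 2002). Abstract examples of pairwise singular families that cannot be separated simultaneously are discussed by Mauldin et al. (1983).

Section 2 describes the estimator. Section 3 states the lower bound and the consistency theorem. Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

In what follows, $\mathcal F_t=\sigma(\epsilon_1,\dots,\epsilon_t)$, $*$ is convolution, $|B|$ is the length of an interval $B$, and $\log^+x=\max(\log x,0)$. The positive constants $c$ and $C$ may change from line to line and may depend on the model.

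## 2. A hybrid estimator of the intercept

Define the volatility filter without intercept by

$$
k_1(\vartheta)=0,\qquad k_{t+1}(\vartheta)=\alpha_+(\epsilon_t^+)^\delta+\alpha_-(-\epsilon_t^-)^\delta+\beta k_t(\vartheta),
$$

and write $k_t=k_t(\vartheta_0)$. For $\beta_0<1$,

$$
h_t=k_t+u_t,\qquad u_t=u+\beta_0^{t-1}(h_1-u),\qquad u=\frac{\omega_0}{1-\beta_0}. \tag{2.1}
$$

Thus $\log(|y_t|/k_t)$ equals $X_t=\log|\zeta_t|$ shifted by roughly $u/k_t$. These shifts decay geometrically, so each must be read at its own resolution. We learn the fine structure of the innovation law from the whole sample, and then apply it to the earliest observations.

Let $K(x)=e^{-x}/(1+e^{-x})^2$ and $K_j(x)=2^jK(2^jx)$. Put $\chi(x)=(1-|x|)^+$. For $n\ge256$, let $J=\lfloor(\log_2n)/8\rfloor$ and $m=\lceil(\log n)^2\rceil$.

*Step 1* (Estimation of the slopes). Take an estimator $\tilde\vartheta_n=(\tilde\alpha_{n+},\tilde\alpha_{n-},\tilde\beta_n)'$ with positive entries such that

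$$
\tilde\vartheta_n-\vartheta_0=O_p(n^{-1/2}). \tag{2.2}
$$

For $t\ge2$, compute $\tilde k_t=k_t(\tilde\vartheta_n)$ and $\tilde X_t=\log(|y_t|/\tilde k_t)$.

*Step 2* (Scores at each resolution). For $1\le j\le J$, put

$$
\tilde G_j(x)=1+\frac1{n-1}\sum_{t=2}^nK_j(x-\tilde X_t),\qquad \tilde\psi_j=-2^{-j}\frac{\tilde G_j'}{\tilde G_j},
$$

$$
\tilde\Psi_j=\tilde\psi_j*K_j,\qquad \tilde I_j=\int\tilde\psi_j^2\tilde G_j,\qquad \tilde M=\Big(\sum_{j=1}^J\tilde I_j\Big)^{1/4}.
$$

*Step 3* (Return to the early observations). With $\tilde w_{tj}=\chi\{\log_2(\tilde k_t/\tilde M)-j\}$, let

$$
\tilde U_n=\sum_{t=2}^m\sum_{j=1}^J\tilde w_{tj}\tilde\Psi_j(\tilde X_t),\qquad \tilde V_n=\sum_{t=2}^m\sum_{j=1}^J\tilde w_{tj}\frac{2^j\tilde I_j}{\tilde k_t}.
$$

The estimators are

$$
\hat\omega_n=(1-\tilde\beta_n)\tilde U_n/\tilde V_n,\qquad \hat\omega_{\tau n}=\hat b_\tau\hat\omega_n, \tag{2.3}
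$$

where $0/0=0$ and $\hat b_\tau$ is the sample $\tau$th quantile of $\{y_t/\tilde k_t:2\le t\le n\}$.

Standard estimators satisfy (2.2) when the true parameter is interior to a compact parameter space. Under Assumptions 3.1–3.2 below, the Gaussian quasi-likelihood estimator does so if $E\eta_t^2=1$, $E\eta_t^4<\infty$ and $E|\log\eta_t^2|<\infty$ (Francq and Zakoïan, 2013, Theorem 3.1(ii)). Wang et al. (2022, Lemma A.3(ii)) state the same rate for the generalized version when $E|\eta_t|^r=1$ and $E|\eta_t|^{2r}<\infty$.

## 3. Lower bound and asymptotic properties

We use the following conditions.

**Assumption 3.1.** $\omega_0,\alpha_{0+},\alpha_{0-}>0$, $0<\beta_0<1$ and $0<\gamma_0<\infty$.

**Assumption 3.2.** The density $f$ is positive and almost everywhere differentiable.

**Assumption 3.3.** For some $\nu>0$, the total variation of $z\mapsto\min\{|z|f(z),\lambda\}$ is $O(\lambda^\nu)$ as $\lambda\to\infty$.

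Assumption 3.2 is the condition of Wang et al. (2022). Assumption 3.3 is used only to match the lower and upper bounds. It limits oscillation but allows jumps and poles.

In particular, Assumption 3.3 holds with $\nu=1$ if the density of $\zeta_t$ or of $\eta_t$ is piecewise monotone with finitely many pieces, or is a finite mixture of such densities. Indeed, for an integrable monotone piece $p$, integration by parts shows that $|x|p(x)$ has bounded variation near zero and infinity. Elsewhere its truncation at $\lambda$ has variation $O(\lambda)$. The bound is preserved by finite sums and by the change of variable $T$.

No normalization of $\eta_t$ is needed beyond what is used to obtain (2.2). Multiplying $\eta_t$ by $c$ and dividing $(\omega_0,\alpha_{0\pm},h_1)$ by $c^\delta$ changes neither the data nor $\gamma_0$, $\mathcal L$ and $\mathcal D$.

For fixed $(\vartheta_0,f)$, let $P_{\omega,h_1}$ be the law of $(\epsilon_1,\epsilon_2,\dots)$.

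**Theorem 3.1.** *Suppose that Assumptions 3.1–3.2 hold, and let $\omega,\omega',h_1,h_1'>0$ with $\omega\ne\omega'$.*

*(i) [Equivalent case] If $\mathcal D(f)<\infty$, then $P_{\omega,h_1}$ and $P_{\omega',h_1'}$ are mutually absolutely continuous.*

*(ii) [Singular case] If $\mathcal D(f)=\infty$, then they are mutually singular.*

**Remark 1.** In case (i), an estimator that converges in probability to $\omega$ under one intercept converges to $\omega$ under all of them. Hence no estimator of $\omega_0$, or of $\omega_{\tau0}$ when $b_\tau\ne0$, is consistent at two values. Confidence intervals $B_n$ cannot shrink either. If $\liminf_nP_{\omega,h_1}(\omega\in B_n)>0$ for every $\omega$, equivalence gives $\liminf_nP_{\omega_0,h_1}(\omega\in B_n)>0$ for every $\omega$. Fatou's lemma then rules out $|B_n|\to_p0$.

For the positive result, let $g$ be the density of $X_t$, and define

$$
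G_j=1+g*K_j,\qquad \psi_j=-2^{-j}\frac{G_j'}{G_j},\qquad I_j=\int\psi_j^2G_j,\qquad \mathcal I_n=\sum_{j=1}^JI_j .
$$

The condition $\mathcal L(f)=\infty$ is the same as $\int g\log^+g=\infty$.

**Theorem 3.2.** *Suppose that Assumptions 3.1–3.2 and (2.2) hold, and that $\mathcal L(f)=\infty$. Then $\mathcal I_n\to\infty$ and, for every $h_1>0$,*

$$
\hat\omega_n-\omega_0=O_p(\mathcal I_n^{-1/4}).
$$

*Moreover, $\hat\omega_{\tau n}\to_p\omega_{\tau0}$ for every $\tau\in(0,1)$.*

**Remark 2.** The number $I_j$ measures the information about a shift of size $2^{-j}$ at resolution $2^{-j}$. An explosive path spends a bounded expected time at each resolution, so the information available to the estimator is governed by $\sum_jI_j$. Each $I_j$ bounds an increment of entropy, which is how $L\log L$ arises.

**Corollary 3.1.** *Suppose that Assumptions 3.1–3.2 hold, and fix $(\vartheta_0,f,h_1)$. Each of the following statements implies the next.*

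*(a) $\mathcal L(f)=\infty$.*

*(b) At every $\omega_0>0$, $\hat\omega_n$ is consistent whenever (2.2) holds.*

*(c) Some estimator, which may depend on $(\vartheta_0,f,h_1)$, is consistent at two values of $\omega_0$.*

*(d) $\mathcal D(f)=\infty$.*

*If Assumption 3.3 also holds, the four statements are equivalent.*

**Remark 3.** Under Assumption 3.3 and (2.2), the single estimator (2.3) is therefore consistent whenever an oracle who knows $(\vartheta_0,f,h_1)$ could be. The intercept is inestimable for every bounded piecewise monotone density, and also for those with integrable power poles, although their Fisher information may be infinite.

## 4. Examples

### 4.1 Densities on both sides of the threshold

For $a>0$, consider a density with one logarithmically corrected pole:

$$
f_a(z)\propto e^{-z^2}+\frac{\mathrm I(0<z-1<e^{-1})}{(z-1)\,|\log(z-1)|^{1+a}}. \tag{4.1}
$$

For $0<\sigma_i\le1$, consider also the normal mixture

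$$
\zeta_t\sim\sum_{i=1}^\infty2^{-i}N(i,\sigma_i^2). \tag{4.2}
$$

The density in (4.2) is positive and infinitely differentiable, and has moments of all orders. After rescaling, both families meet the conditions quoted for (2.2).

**Corollary 4.1.** *Suppose that Assumption 3.1 holds.*

*(i) For (4.1), statements (a)–(d) all hold if $a\le1$ and all fail if $a>1$.*

*(ii) For (4.2), they all hold if $\sum_i2^{-i}\log(1/\sigma_i)=\infty$ and all fail otherwise.*

*(iii) Consider (4.1) with $a<1$ and with $(\vartheta_0,f,h_1)$ known. For $1<b<1/a$, some estimator of $\omega_0$ has error at most $\exp(-n^b)$ with probability tending to one. For $b>1/a$, the total variation distance between the laws of $(\epsilon_1,\dots,\epsilon_n)$ at $\omega_0$ and $\omega_0+\exp(-n^b)$ tends to zero.*

With the other quantities known, the intercept thus passes from inestimable for $a>1$ to estimable at a faster than exponential rate for $a<1$.

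### 4.2 Testing without estimation

Assumption 3.3 cannot be dropped from Corollary 3.1. For $0<\kappa<1$, let $\eta_t$ have the density

$$
p(x)\propto e^{-x^2/2}\{1+\kappa\cos\varphi(x)\},\qquad \varphi(x)=\exp(e^{x^2/2}). \tag{4.3}
$$

It is analytic, and its ratio to the standard normal density tends to one uniformly as $\kappa\to0$.

**Theorem 4.1.** *Suppose that (4.3) and Assumption 3.1 hold, with $(\vartheta_0,h_1)$ fixed and known.*

*(i) $\mathcal D(f)=\infty$. Hence any two intercepts can be tested against each other with both error probabilities tending to zero.*

*(ii) For any estimators $\bar\omega_n$ and any compact interval $B_0\subset(0,\infty)$,*

$$
\lim_{\varepsilon\downarrow0}\ \sup_n\int_{B_0}P_{\omega,h_1}(|\bar\omega_n-\omega|\le\varepsilon)\,d\omega=0 .
$$

*In particular, $\bar\omega_n$ is consistent only on a Lebesgue null set of intercepts.*

## 5. Conclusion

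Explosiveness alone does not make the intercept inestimable. Under Assumptions 3.1–3.3, it can be consistently estimated exactly when $\mathcal L(f)=\infty$. Two questions remain. The bound in Theorem 3.2 is at best logarithmic in $n$, and we do not claim that it is optimal. Also, for oscillating densities with $\mathcal L(f)<\infty=\mathcal D(f)$, Theorem 4.1 shows that estimation can fail, but we do not determine when it does.

## Appendix: Proofs

Assumptions 3.1–3.2 are in force throughout. Put

$$
s_t=\log(h_t/k_t)\quad(t\ge2),\qquad S_t=\sum_{i<t}\log_2a_0(\eta_i),\qquad \bar u=\max(u,h_1).
$$

Let $g_\pm(x)=e^xf(\pm e^x)$, so that $g=g_++g_-$ and $\mathcal L(f)=\sum_\pm\int g_\pm\log^+g_\pm$. Write $\Psi_j=\psi_j*K_j$, $M=\mathcal I_n^{1/4}$ and $w_{tj}=\chi\{\log_2(k_t/M)-j\}$. The counterparts of the sums in Step 3 are

$$
U_n=\sum_{t=2}^m\sum_{j=1}^Jw_{tj}\Psi_j(X_t+s_t),\qquad V_n=\sum_{t=2}^m\sum_{j=1}^Jw_{tj}\frac{2^jI_j}{k_t}.
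$$

We use four standard facts.

**(F1)** Let $P$ and $P'$ be laws of a sequence that are equivalent on each $\mathcal F_t$. Let $\Delta_t$ be the squared Hellinger distance between their conditional laws of the $t$th term given $\mathcal F_{t-1}$. Then $P\ll P'$ if $\sum\Delta_t<\infty$ $P$-a.s., and $P\perp P'$ if $\sum\Delta_t=\infty$ $P$-a.s. This is the Kabanov–Liptser–Shiryaev theorem (Shiryaev, 1996, Section VII.6).

**(F2)** For nonnegative, uniformly bounded, adapted variables $Y_t$, the series $\sum Y_t$ and $\sum E(Y_t\mid\mathcal F_{t-1})$ almost surely converge or diverge together (Shiryaev, 1996, Section VII.5).

**(F3)** For a non-arithmetic random walk with mean step $\mu\in(0,\infty)$, the expected number of visits to $x+B$, where $B$ is a bounded interval, is bounded in $x$. It tends to $|B|/\mu$ as $x\to\infty$ and to zero as $x\to-\infty$ (Feller, 1971, Section XI.9).

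**(F4)** If $\phi'$ is monotone and $|\phi'|\ge\lambda$ on an interval $B$, then $|\int_B\cos\phi|\le4/\lambda$. This is van der Corput's lemma (Zygmund, 2002, Section V.4).

Lemma A.1 below controls the filter, and Lemma A.2 links the scores to entropy. Lemma A.3 counts the observations at each resolution. Lemma A.4 removes the effect of Steps 1 and 2.

**Lemma A.1.** *(i) Almost surely, $t^{-1}\log h_t\to\gamma_0$, $\sum_ts_t<\infty$, and $\log_2k_t-S_t$ has a finite limit.*

*(ii) Under (2.2), for any integers $2\le l_n\le n$,*

$$
\sum_{t=2}^{l_n}|\log(\tilde k_t/k_t)|=O_p(l_n/\sqrt n).
$$

*Proof.* (i) From $h_{t+1}=\omega_0+a_0(\eta_t)h_t$ we obtain $2^{-S_t}h_t=h_1+\omega_0\sum_{i=2}^t2^{-S_i}$. By the strong law, this has a finite positive limit. The claims follow from (2.1), since $0<u_t\le\bar u$ and $k_t>0$ a.s. for $t\ge2$.

(ii) For any value of $\beta$, replacing $\alpha_{0\pm}$ by $\tilde\alpha_{n\pm}$ changes $\log k_t(\vartheta)$ by at most $\max_\pm|\log(\tilde\alpha_{n\pm}/\alpha_{0\pm})|$. It remains to vary $\beta$.

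Let $A_t=\alpha_{0+}(\epsilon_t^+)^\delta+\alpha_{0-}(-\epsilon_t^-)^\delta$ and $\pi_{ti}=\beta_0^iA_{t-1-i}/k_t$ for $0\le i\le t-2$. Replacing $\beta_0$ by $\beta_0e^v$ changes $\log k_t$ by

$$
\Lambda_t(v)=\log\sum_i\pi_{ti}e^{iv}.
$$

This function is convex and nondecreasing, and $\Lambda_t(0)=0$. Hence $|\Lambda_t(v)|\le|v|\Lambda_t(\varepsilon)/\varepsilon$ for $|v|\le\varepsilon$. Since $h_t\ge A_{t-1-i}\prod_{l=1}^ia_0(\eta_{t-l})$,

$$
\Lambda_t(\varepsilon)\le s_t+R_t,\qquad R_t=\sum_{i=0}^{t-2}e^{i\varepsilon}\prod_{l=1}^i\frac{\beta_0}{a_0(\eta_{t-l})}.
$$

As $E\{\beta_0/a_0(\eta_1)\}<1$, we have $\sup_tER_t<\infty$ for small $\varepsilon$. Now apply (i), (2.2) and Markov's inequality. $\square$

**Lemma A.2.** *For all $j\ge1$, $|\psi_j|\le1$, $\int|\psi_j|\le1$ and $0\le I_j\le1$. For $|s|\le2^{-j}$,*

$$
|E\Psi_j(X_t+s)-2^jI_js|\le(I_j+I_{j+1})(2^js)^2,\qquad E\Psi_j^2(X_t+s)\le3I_j. \tag{A.1}
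$$

*If $\mathcal L(f)=\infty$, then $\sum_jI_j=\infty$.*

*Proof.* Since $|K'|\le K$, we have $2^{-j}|G_j'|\le G_j-1$. This gives the first three bounds, and also

$$
|\log G_j(x)-\log G_j(x-s)|\le2^j|s|. \tag{A.2}
$$

Let $H(x)=1/(\pi\cosh x)$ and $H_j(x)=2^jH(2^jx)$. The characteristic functions of $K$ and $H$ are $\pi\xi/\sinh(\pi\xi)$ and $1/\cosh(\pi\xi/2)$. Hence $K_j=K_{j+1}*H_j$ and $G_j=G_{j+1}*H_j$. Since $|H'|\le H$, the Cauchy–Schwarz inequality gives

$$
(G_j'')^2\le4^j(|G_{j+1}'|*H_j)^2\le4^jG_j\cdot\Big\{\frac{(G_{j+1}')^2}{G_{j+1}}*H_j\Big\}.
$$

Therefore

$$
\int(G_j'')^2/G_j\le4^{2j+1}I_{j+1}. \tag{A.3}
$$

First, we prove (A.1). Both $\int\psi_j$ and $\int\psi_jG_j$ vanish, because $G_j\to1$ at $\pm\infty$. Thus

$$
\mu_j(s):=E\Psi_j(X_t+s)=\int\psi_j(x)G_j(x-s)\,dx
$$

satisfies $\mu_j(0)=0$ and $\mu_j'(0)=2^jI_j$. For $|s|\le2^{-j}$, (A.2) gives

$$
\int\psi_j^2(x)G_j(x-s)\,dx\le3I_j .
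$$

With Jensen's inequality, this proves the second part of (A.1). With Cauchy–Schwarz and (A.3), it yields

$$
|\mu_j''(s)|\le(3I_j\cdot4^{2j+1}I_{j+1})^{1/2}\le2\cdot4^j(I_j+I_{j+1}).
$$

Taylor's formula now proves the first part.

Second, put $\mathcal E_j=\int G_j\log G_j<\infty$ and $G=G_{j+1}$. We have $\int G_j\log(G_j/G)\ge\int(G_j-G)=0$. By the symmetry of $H_j$,

$$
\mathcal E_{j+1}-\mathcal E_j\le\int(G-G_j)\log G=\frac12\iint H_j(s)\{G(x)-G(x-s)\}\log\frac{G(x)}{G(x-s)}\,dx\,ds .
$$

The inequality $z\coth(z/4)\le4+z$ for $z>0$ shows that

$$
(v-v')\log(v/v')\le\{4+|\log(v/v')|\}(\sqrt v-\sqrt{v'})^2,\qquad v,v'>0.
$$

Also,

$$
\int\{\sqrt{G(x)}-\sqrt{G(x-s)}\}^2dx\le s^2\int\frac{(G')^2}{4G}=4^js^2I_{j+1}.
$$

Combining these bounds with (A.2), we get

$$
\mathcal E_{j+1}-\mathcal E_j\le I_{j+1}\int H(z)(2+|z|)z^2\,dz=CI_{j+1}.
$$

Finally, $g*K_j\to g$ in $L^1$. Fatou's lemma gives $\liminf_j\mathcal E_j\ge\int(1+g)\log(1+g)\ge\mathcal L(f)$, and the last claim follows. $\square$

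**Lemma A.3.** *Suppose that $\mathcal L(f)=\infty$.*

*(i) For all large $n$, $\max_{j\le J}E\sum_{t\ge2}w_{tj}\le C$.*

*(ii) For some $c>0$, $P(V_n\ge c\,\mathcal I_n/M)\to1$.*

*Proof.* By Lemma A.2, $M\to\infty$.

(i) Put $x=2^{j-1}M\ge1$. If $w_{tj}>0$, then $x\le h_t\le(4+\bar u)x$. Let $\sigma$ be the first $t$ with $h_t\ge x$. Then $\sigma-1$ is a stopping time, and $h_{\sigma+i}\ge x\prod_{l=0}^{i-1}a_0(\eta_{\sigma+l})$. The expectation is therefore at most $\sum_iP\{S_i\le\log_2(4+\bar u)\}$. This is finite by Chernoff's bound, since the steps are bounded below and have positive mean.

(ii) Define

$$
N(x)=\#\{t\ge1:|S_t-x|\le1/4\},\qquad \bar N(x)=EN(x),\qquad N^*(x)=\sup_{|v-x|\le1/4}\bar N(v).
$$

By (F3), $\bar N$ and $N^*$ are bounded. They tend to $\ell=(\log2)/(2\gamma_0)$ at $+\infty$ and to zero at $-\infty$. Conditioning at the earlier of two visits gives

$$
E\{N(x)N(x')\}\le\bar N(x)N^*(x'-x)+\bar N(x')N^*(x-x').
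$$

The right side is bounded, and tends to $\ell^2$ when $\min(x,x')\to\infty$ and $|x-x'|\to\infty$.

For fixed $z$, put

$$
Q_n(z)=\mathcal I_n^{-1}\sum_{j=1}^JI_jN(j+\log_2M-z).
$$

Then $EQ_n(z)\to\ell$. For fixed $d$, the pairs with $|j-j'|\le d$ contribute at most $C(2d+1)/\mathcal I_n$ to $EQ_n^2(z)$, because $I_j\le1$. Hence $\limsup_nEQ_n^2(z)\le\ell^2$, and $Q_n(z)\to_p\ell$.

By Lemma A.1(i), there are a random $Z\in\frac14\mathbb Z$ and a finite random $t_0\ge2$ such that $|\log_2k_t-S_t-Z|\le1/4$ for $t\ge t_0$. Since $Z$ takes countably many values, $Q_n(Z)\to_p\ell$.

Every $t\ge t_0$ counted by $N(j+\log_2M-Z)$ has $w_{tj}\ge1/2$. Moreover, almost surely for all large $n$, $w_{tj}=0$ whenever $t>m$ and $j\le J$. Since $2^j/k_t\ge1/(2M)$ when $w_{tj}>0$, it follows that

$$
V_n\ge\{\mathcal I_nQ_n(Z)-t_0\}/(4M)
$$

for all large $n$. This proves (ii). $\square$

**Lemma A.4.** *If $\mathcal L(f)=\infty$ and (2.2) holds, then $\tilde U_n-U_n=o_p(1)$ and $\tilde V_n-V_n=o_p(1)$.*

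*Proof.* Since $\tilde X_t-X_t=s_t-\log(\tilde k_t/k_t)$, Lemma A.1 gives

$$
\frac1{n-1}\sum_{t=2}^n|\tilde X_t-X_t|=O_p(n^{-1/2}). \tag{A.4}
$$

The empirical distribution function of the $X_t$ has uniform error $O_p(n^{-1/2})$. For $j\le J$, the functions $K_j$ and $2^{-j}K_j'$ have Lipschitz constants and total variations at most $C4^J\le Cn^{1/4}$. Hence

$$
\max_{j\le J}\big(\|\tilde G_j-G_j\|_\infty+2^{-j}\|\tilde G_j'-G_j'\|_\infty\big)=O_p(n^{-1/4}).
$$

As $\tilde G_j\ge1$ and $|\psi_j|\le1$, the same rate holds for $\|\tilde\psi_j-\psi_j\|_\infty$ and $\|\tilde\Psi_j-\Psi_j\|_\infty$.

Next, $I_j=-2^{-j}\int\psi_jG_j'$, and likewise for $\tilde I_j$. Since $\int|\psi_j|\le1$ and $2^{-j}\int|\tilde G_j'|\le1$,

$$
|\tilde I_j-I_j|\le\|\tilde\psi_j-\psi_j\|_\infty+2^{-j}\|\tilde G_j'-G_j'\|_\infty .
$$

Thus $\log(\tilde M/M)=O_p(n^{-1/4}\log n)$. Lemma A.1(ii) also gives $\max_{2\le t\le m}|\log(\tilde k_t/k_t)|=O_p(m/\sqrt n)$.

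The function $\Psi_j$ is bounded by one and has Lipschitz constant at most $2^j\le n^{1/8}$. With $z=\log_2(k_t/M)-j$, we have $w_{tj}=\chi(z)$ and $w_{tj}2^j/k_t=\chi(z)2^{-z}/M$. Both $\chi(z)$ and $\chi(z)2^{-z}$ are bounded and Lipschitz. So each summand of $U_n$ or $V_n$ differs from its estimated version by $O_p(n^{-1/4}\log n)$, uniformly in $t$ and $j$. There are $O(\log^3n)$ summands. $\square$

**Proof of Theorem 3.1.** By Plancherel's theorem, there is a probability measure $\mu$ such that

$$
D(s)=\sum_\pm\int\{\sqrt{g_\pm(x+s)}-\sqrt{g_\pm(x)}\}^2dx=2\int(1-\cos s\xi)\,\mu(d\xi).
$$

Put $\bar D(s)=\int\min(1,s^2\xi^2)\,\mu(d\xi)$. This is nondecreasing in $|s|$, and $D\le4\bar D$. For fixed $\rho\in(0,1)$, uniformly in $\xi$,

$$
\int_0^1\frac{1-\cos s\xi}{s}\,ds=\log^+|\xi|+O(1),\qquad \sum_{t\ge1}\min(1,\rho^{2t}\xi^2)=\frac{\log^+|\xi|}{\log(1/\rho)}+O(1).
$$

Consequently,

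$$
\mathcal D(f)<\infty\iff\sum_t\bar D(\rho^t)<\infty. \tag{A.5}
$$

Write $P$ and $P'$ for the two laws. They are equivalent on each $\mathcal F_t$, since $f>0$. Let $h_t$ and $h_t'$ be the two volatilities computed from the same path. By (2.1), $d_t=h_t'-h_t$ is nonrandom and tends to $(\omega'-\omega)/(1-\beta_0)\ne0$. In (F1) we have $\Delta_t=D(v_t)$, where $v_t=\log(1+d_t/h_t)$.

(i) Almost surely under $P$, $|v_t|\le e^{-\gamma_0t/2}$ for large $t$. Thus (A.5) and (F1) give $P\ll P'$. The reverse relation follows by symmetry.

(ii) The function $D$ need not be monotone, so we average it over the randomness of $v_{t+1}$. By Assumption 3.2, $f$ is bounded away from zero on some nondegenerate compact interval in $(0,\infty)$. Given $\mathcal F_{t-1}$, regard $v_{t+1}$ as a function of $\zeta_t$ on that interval. Its derivative is

$$
-\frac{\alpha_{0+}d_{t+1}h_t}{h_{t+1}h_{t+1}'}.
$$

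Once $t$ and $h_t$ exceed a fixed constant, the absolute value of this derivative lies between $c/h_t$ and $C/h_t$. The conditional law of $v_{t+1}$ then dominates a fixed multiple of the uniform law on an interval of length $c/h_t$.

On any interval of length $l$, the average of $s\mapsto1-\cos s\xi$ is at least

$$
1-\frac{|\sin(l\xi/2)|}{|l\xi/2|}\ge c\min(1,l^2\xi^2).
$$

Hence, $P$-a.s. for all large $t$,

$$
E\{D(v_{t+1})\mid\mathcal F_{t-1}\}\ge c\bar D(1/h_t)\ge c\bar D(e^{-2\gamma_0t}).
$$

These bounds have an infinite sum by (A.5). The variable $D(v_{t+1})$ is $\mathcal F_t$-measurable and bounded by two. So (F2) gives $\sum_tD(v_t)=\infty$ $P$-a.s., and (F1) gives $P\perp P'$. $\square$

**Proof of Theorem 3.2.** Lemma A.2 gives $\mathcal I_n\to\infty$. The variables $w_{tj}$ and $s_t$ are $\mathcal F_{t-1}$-measurable, and $\sum_jw_{tj}\le1$. When $w_{tj}>0$, we have $2^j/k_t\le2/M$ and $k_t\ge M$. By (2.1), it follows that

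$$
0\le2^js_t\le\frac{2\bar u}{M},\qquad 2^j\Big|s_t-\frac u{k_t}\Big|\le C\Big(\frac{\beta_0^t}{M}+\frac1{M^2}\Big).
$$

In particular, (A.1) applies for all large $n$.

Let $\bar U_n=\sum_{t,j}w_{tj}\mu_j(s_t)$ be the compensator of $U_n$. By (A.1) and Lemma A.3(i),

$$
E|\bar U_n-uV_n|\le\frac CM+\frac C{M^2}\sum_{j=1}^J(I_j+I_{j+1})=O(\mathcal I_n^{1/2}).
$$

Orthogonality of martingale differences, Jensen's inequality and (A.1) give

$$
E(U_n-\bar U_n)^2\le3\sum_{j=1}^JI_j\,E\sum_tw_{tj}=O(\mathcal I_n).
$$

By Lemma A.4, $\tilde U_n-u\tilde V_n=O_p(\mathcal I_n^{1/2})$. By Lemmas A.3(ii) and A.4, $\tilde V_n\ge c\,\mathcal I_n^{3/4}$ with probability tending to one. Thus $\tilde U_n/\tilde V_n-u=O_p(\mathcal I_n^{-1/4})$. The rate for $\hat\omega_n$ follows from (2.2) and $\mathcal I_n\le J$.

Finally, $y_t/\tilde k_t=\zeta_t\exp(\tilde X_t-X_t)$. By (A.4), the empirical law of these residuals converges weakly in probability to the law of $\zeta_t$. The $\tau$th quantile of that law is unique because $f>0$. Hence $\hat b_\tau\to_pb_\tau$. $\square$

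**Proof of Corollary 3.1.** Theorem 3.2 gives (a)$\Rightarrow$(b). Taking $\tilde\vartheta_n=\vartheta_0$ gives (b)$\Rightarrow$(c). Theorem 3.1(i) gives (c)$\Rightarrow$(d).

Under Assumption 3.3, truncate $g_\pm$ at $\lambda\ge1$. The $L^1$ distance between a function and its translate by $s$ is at most $|s|$ times its total variation. Therefore

$$
D(s)\le\sum_\pm\|g_\pm(\cdot+s)-g_\pm\|_1\le C|s|\lambda^\nu+2P\{|\zeta_t|f(\zeta_t)>\lambda\}. \tag{A.6}
$$

Take $\lambda=s^{-1/(2\nu)}$ and integrate against $ds/s$ on $(0,1)$. This yields $\mathcal D(f)\le C+4\nu\mathcal L(f)$, so (d)$\Rightarrow$(a). $\square$

In the last two proofs, $c_t=1+\beta_0+\dots+\beta_0^{t-2}$ for $t\ge2$. Then $h_t(\omega)=h_t+c_t(\omega-\omega_0)$ is the volatility computed from the data with intercept $\omega$.

**Proof of Corollary 4.1.** (i) Assumption 3.3 holds. The substitution $L=|\log(z-1)|$ shows that $\mathcal L(f_a)$ is finite exactly when $\int_1^\infty L^{-a}dL$ is finite.

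(ii) On $|z-i|\le\sigma_i/2$ we have $|z|f(z)\ge c2^{-i}/\sigma_i$. Hence

$$
\mathcal L(f)\ge c\sum_i2^{-i}\log^+(c2^{-i}/\sigma_i),
$$

which is infinite when the stated series diverges. Conversely, convexity of the squared Hellinger distance gives $D(s)\le C\sum_i2^{-i}\min(1,s^2i^2/\sigma_i^2)$. Thus $\mathcal D(f)\le C\sum_i2^{-i}\{1+\log(i/\sigma_i)\}$, which is finite when the series converges.

(iii) For $2\le t\le n$, let $\omega^{(t)}$ be the real solution of $h_t(\omega)=y_t$. Then

$$
\omega^{(t)}-\omega_0=h_t(\zeta_t-1)/c_t .
$$

Choose $s<t$ minimizing $|\omega^{(s)}-\omega^{(t)}|$, and estimate $\omega_0$ by $\omega^{(s)}$.

Put $L=n^b$ with $1<b<1/a$. Then $nP(0<\zeta_t-1<e^{-4L})\ge cnL^{-a}\to\infty$, and $P(\max_{t\le n}h_t\le e^L)\to1$. So the minimal gap is at most $e^{-3L}$ with probability tending to one.

Since $|z-1|f_a(z)$ is bounded, the density of $\omega^{(t)}-\omega_0$ given $\mathcal F_{t-1}$ is at most $C/|v|$ at $v$. For each fixed pair $s<t$, it follows that

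$$
P\big(|\omega^{(s)}-\omega_0|>e^{-L},\ |\omega^{(t)}-\omega^{(s)}|\le e^{-3L}\big)\le Ce^{-2L}.
$$

A union bound over the pairs proves the upper bound.

For the lower bound, the two log volatilities differ by at most $C\exp(-n^b)$ at every $t$ on every path. By (A.6) with $\nu=1$ and $\lambda=\exp(n^b/2)$, the conditional laws are within $Cn^{-ab}$ in total variation. The joint laws are therefore within $Cn^{1-ab}$, which tends to zero for $b>1/a$. $\square$

**Proof of Theorem 4.1.** (i) Hellinger distance is invariant under $T$, so

$$
D(\delta s)=\int\{\sqrt{e^sp(e^sx)}-\sqrt{p(x)}\}^2dx .
$$

Put $s=e^{-L}$ with $L$ large, and let $B=\{x>0:2L\le e^{x^2/2}\le3L\}$. The length of $B$ is of order $(\log L)^{-1/2}$. Uniformly on $B$, both densities are of order $1/L$, and $e^s\exp(-e^{2s}x^2/2)=e^{-x^2/2}\{1+o(1)\}$. With $\varphi_s(x)=\varphi(e^sx)$, it follows that

$$
D(\delta s)\ge\frac cL\Big\{\int_B(\cos\varphi_s-\cos\varphi)^2dx-o(|B|)\Big\}.
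$$

The integrand equals

$$
1+\tfrac12\cos2\varphi_s+\tfrac12\cos2\varphi-\cos(\varphi_s+\varphi)-\cos(\varphi_s-\varphi).
$$

Each of the four phases has a power series with nonnegative coefficients, so its derivative is increasing on $B$. Each derivative is at least $(e^s-1)\varphi'(x)\ge e^L$ there. By (F4), the four oscillating terms integrate to $O(e^{-L})$. Hence

$$
D(\delta e^{-L})\ge\frac{c}{L\sqrt{\log L}} .
$$

The integral of this bound over $L$ diverges, so $\mathcal D(f)=\infty$. Theorem 3.1(ii) gives singularity, and approximating a separating event by events in $\mathcal F_n$ gives the tests.

(ii) Put the uniform prior on $B_0$, and let $\Pi_n$ be the posterior. We show that, for every $\omega_0\in B_0$,

$$
C_*:=\sup_n\ \sup_{B\subset B_0}\frac{\Pi_n(B)}{|B|^{1/2}}<\infty\qquad P_{\omega_0,h_1}\text{-a.s.}, \tag{A.7}
$$

where $B$ ranges over nondegenerate intervals. This suffices. Indeed, the integral in the theorem is at most $|B_0|\,E\min\{1,C_*\sqrt{2\varepsilon}\}$, with the expectation taken under the marginal law of the data. This bound tends to zero by dominated convergence.

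First, we find the frequency of each likelihood factor. Put $x_t(\omega)=|\epsilon_t|/h_t(\omega)^{1/\delta}$ and $\phi_t(\omega)=\varphi(x_t(\omega))$. The likelihood is proportional to

$$
\prod_{t=2}^nh_t(\omega)^{-1/\delta}e^{-x_t^2(\omega)/2}\{1+\kappa\cos\phi_t(\omega)\}. \tag{A.8}
$$

Let $W_t=e^{\eta_t^2/2}$, $\lambda_t=e^{W_t}/h_t$ and $\mathcal T=\{t:W_t\ge\gamma_0t/2\}$. The density of $W_t$ is at most $Cw^{-2}$ for $w\ge2$. Hence, almost surely, $W_t\le t^2$ for large $t$. Since $h_t$ grows exponentially, $e^{x_t^2(\omega)/2}-W_t\to0$ uniformly on $B_0$. Moreover,

$$
-\phi_t'(\omega)=\frac{c_t}{\delta h_t(\omega)}\,x_t^2(\omega)\,e^{x_t^2(\omega)/2}\,\phi_t(\omega),
$$

which is positive and decreasing in $\omega$. Thus, for all large $t$ and throughout $B_0$,

$$
|\phi_t'|\le t^3\lambda_t,\qquad\text{and}\qquad|\phi_t'|\ge\lambda_t\ \text{ if }t\in\mathcal T. \tag{A.9}
$$

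Second, we show that the frequencies are well separated. The set

$$
\mathcal Z_t=\{0\}\cup\{\log\lambda_s:s\in\mathcal T,\ s<t\}
$$

is $\mathcal F_{t-1}$-measurable and has expected size $O(\log t)$. Since $\log\lambda_t=W_t-\log h_t$, conditioning on $\mathcal F_{t-1}$ gives, for large $t$,

$$
P\{t\in\mathcal T,\ \operatorname{dist}(\log\lambda_t,\mathcal Z_t)\le\sqrt t\}\le Ct^{-3/2}\log t .
$$

By the Borel–Cantelli lemma, almost surely there is a $t_0$ from which on these events fail and (A.9) holds. Fix such a path, and let constants depend on it from now on.

Call $t\ge t_0$ *fast* if $t\in\mathcal T$ and $\lambda_t>1$. For distinct fast times $s$ and $t$,

$$
\log\lambda_t>\sqrt t,\qquad|\log\lambda_t-\log\lambda_s|>\sqrt{\max(s,t)}. \tag{A.10}
$$

Every other large $t$ has $\lambda_t\le e^{-\sqrt t}$. For $t\in\mathcal T$ this follows from the separation from zero, and for $t\notin\mathcal T$ from Lemma A.1(i).

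By (A.9), the oscillating factors of (A.8) at non-fast times have logarithmic derivatives with summable suprema on $B_0$. So do all the non-oscillating factors, whose logarithmic derivatives are $c_t\{x_t^2(\omega)-1\}/\{\delta h_t(\omega)\}$. Consequently,

$$
\Pi_n(B)\le C\,\frac{\Gamma_n(B)}{\Gamma_n(B_0)},\qquad \Gamma_n(B)=\int_B\prod_{t\le n,\ t\text{ fast}}(1+\kappa\cos\phi_t)\,d\omega. \tag{A.11}
$$

Third, insert the factors of $\Gamma_n(B)$ in increasing order of $\lambda_t$. Let $F$ be the product just before the factor with index $t$ is inserted. By (A.9) and (A.10),

$$
\frac{|F'|}{F}\le C\lambda_t\sum_ss^3e^{-\sqrt{\max(s,t)}}\le C\lambda_te^{-\sqrt t/2}.
$$

We have $\sup_BF\le|B|^{-1}\int_BF+\int_B|F'|$. Integration by parts and (F4) therefore give

$$
\Big|\int_BF\cos\phi_t\Big|\le\frac4{\lambda_t}\Big(\sup_BF+\int_B|F'|\Big)\le C\Big(\frac1{\lambda_t|B|}+e^{-\sqrt t/2}\Big)\int_BF .
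$$

Each insertion also multiplies the integral by a number in $[1-\kappa,1+\kappa]$. Summing the logarithms of these multipliers, we obtain

$$
\Big|\log\frac{\Gamma_n(B)}{|B|}\Big|\le C+C\sum_{t\text{ fast}}\min\Big(1,\frac1{\lambda_t|B|}\Big)\le C+CN_B ,
$$

where $N_B$ is the number of fast times with $\lambda_t\le1/|B|$. In the last step, the remaining terms are bounded by a geometric series because of (A.10).

For the times counted by $N_B$, (A.10) shows that the intervals $[\log\lambda_t-\sqrt t,\ \log\lambda_t]$ are disjoint and lie in $[0,\log^+(1/|B|)]$. Hence $N_B\le C\{\log^+(1/|B|)\}^{2/3}$. Applying these bounds to both $B$ and $B_0$ in (A.11), we find

$$
\Pi_n(B)\le C|B|\exp\big[C\{\log^+(1/|B|)\}^{2/3}\big]\le C|B|^{1/2},
$$

uniformly in $n$ and $B$. This is (A.7). $\square$
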